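# Laplace deconvolution with long-memory errors: the optimal order of measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask in which order a Laplace convolution should be sampled when the errors have long memory in the order of measurement. We allow all sequential designs that obey a speed limit and find the minimax $L^2$-rate over Sobolev balls for every such limit. Beyond a critical speed, long memory costs nothing. For fractional ARIMA$(0,d,0)$ errors and kernels of order at least two, we also find the exact asymptotic risk and an optimal design, which sweeps an equispaced grid back and forth at constant speed. At the critical speed this design is optimal among all designs. It is strictly better than randomization, and its risk is below the Pinsker bound for independent errors.

**AMS (2000) Subject Classification: 62G08, 62G20, 62K05, 62L05**

## 1. Introduction.

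Let the data be
$$y_i=q(t_i)+\sigma\varepsilon_i,\qquad q(t)=\int_0^tg(t-x)f(x)\,dx,\qquad i=1,\dots,n,\tag{1}$$
where $g$ is known, $f$ is unknown, and $t_i\in[0,T]$ with $T=T_n$. The index $i$ records the order of measurement. Fix $0<\alpha<1$, and put $d=(1-\alpha)/2$ and $S(\xi)=|2\sin(\xi/2)|^{-2d}$.

**Assumption A.1.** The errors are centered, stationary and Gaussian, with
$$\mathbb E\,\varepsilon_j\varepsilon_{j+l}=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm il\xi}S_\varepsilon(\xi)\,d\xi,\qquad c_1S\le S_\varepsilon\le c_2S,\qquad 0<c_1\le c_2<\infty.\tag{2}$$

This covers fractional Gaussian noise and stationary invertible fractional ARIMA processes. The case $S_\varepsilon=S$ is ARIMA$(0,d,0)$.

Abramovich et al. (2013) studied (1) for independent errors and obtained the rate $(T^2/n)^{2m/(2m+2r+1)}$, where $m$ is the smoothness of $f$ and $r$ is the order of $g$. Benhaddou (2017) obtained this rate with $n^\alpha$ in place of $n$, assuming that all eigenvalues of the error covariance matrix are of order $n^{1-\alpha}$. That assumption differs from A.1, under which the smallest eigenvalue is bounded. Both papers require
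$$t_1\le\dots\le t_n\qquad\text{and}\qquad |t_i-t_{i-1}|\le\mu T/n .$$

For independent errors, the ordering is only a labelling convention. For dependent errors it restricts the experiment. In time-resolved spectroscopy, for example, $t_i$ may be a delay set by a moving stage, while the noise drifts in laboratory time. The stage can move in both directions, and the second condition is then a speed limit. What is the best way to move it, and how much does speed help?

It is known in regression that long memory slows the rate under an ordered design and does much less harm under a random one; see Hall and Hart (1990), Csörgő and Mielniczuk (1999), Efromovich (1999) and Kulik and Raimondo (2009). Yang (2001) showed that the random design rate is the worse of $n^{-\alpha}$ and the rate for independent errors. For inverse problems, see Wang (1997) and Wishart (2013) in the ordered case and Benhaddou (2026) in the random case.

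Dette et al. (2009, 2018) optimize designs when the correlation depends on the design points, so that run order plays no role. Cheng and Steinberg (1991) study run orders for factorial experiments. Experimenters have long used fast scans to move a signal away from low-frequency noise (see Tegmark (1997) and Bhat et al. (2023)). We know of no minimax theory for the choice of the scan.

We drop the ordering and allow each point to depend on the earlier data. We show that the minimax rate is
$$\left[\frac{T^{1+\alpha}}{\mu^{1-\alpha}n^\alpha}\right]^{\frac{2m}{2m+2r+\alpha}}+\left[\frac{T^2}{n}\right]^{\frac{2m}{2m+2r+1}}.\tag{3}$$
When $S_\varepsilon=S$, $r\ge2$ and $\mu\to\infty$, we determine the constant as well, including the case of no speed limit.

Section 2 collects the assumptions and defines the critical speed. Section 3 gives the lower bounds. The design and the estimator are built in Section 4 and analyzed in Section 5. All proofs are in Section 6.

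## 2. Preliminaries.

Write $\|\cdot\|$ for the norm of $L^2[0,T]$. Let $W^{k,p}$ be the Sobolev spaces on $[0,\infty)$, with $W^k=W^{k,2}$. Fix integers $m,r\ge1$, put $s=m+r$, and let
$$W^m(A)=\Big\{f\in W^m:\int_0^\infty\big[f^2+(f^{(m)})^2\big]\le A^2\Big\}.$$

**Assumption A.2.** $g\in W^{r,1}\cap W^{s-1}$, $g^{(j)}(0)=0$ for $j\le r-2$, and $g^{(r-1)}(0)=B\ne0$.

**Assumption A.3.** The Laplace transform $\tilde g(z)$ has no zeros with $\operatorname{Re}z\ge0$.

**Assumption A.4.** $T\ge1$ and $T^2/n^\alpha\to0$.

A *design* selects each $t_i\in[0,T]$ as a function of $y_1,\dots,y_{i-1}$ and of independent randomization. For $\mu=\mu_n\in[1,n]$, let $\mathcal D(\mu)$ be the class of designs with $\max_{i\ge2}|t_i-t_{i-1}|\le\mu T/n$. Thus $\mathcal D(n)$ contains all designs. Let $\mathcal D^+(\mu)$ be the larger class with $\sum_{i\ge2}|t_i-t_{i-1}|\le\mu T$.

Put $p(x)=x^{2r}(1-x^m)^2$ and, for $0<\theta\le2\pi$,
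$$V(\theta)=\int_0^1p(x)S(\theta x)\,dx,\qquad U(\theta)=\int_0^1x^{2r+m}(1-x^m)S(\theta x)\,dx.$$

**Lemma 1.** *The function $V$ is strictly convex and has its minimum at a point $\theta^*\in(0,2\pi)$. If $r\ge2$, then $\theta^*<2\sqrt6$.*

Define
$$\delta=\frac{\sigma^2T^2}{\pi nB^2},\qquad \Omega(\theta)=\left[\frac{A^2}{\delta U(\theta)}\right]^{\frac1{2s+1}},\qquad \bar\mu(\theta)=\frac{n\theta}{T\,\Omega(\theta)}.$$
The function $\bar\mu$ increases from zero, because $\theta^{2s+1}U(\theta)=\int_0^\theta\xi^{2r+m}(\theta^m-\xi^m)S(\xi)\,d\xi$. The *critical speed* is
$$\mu^*=\bar\mu(\theta^*)\asymp (n/T)(T^2/n)^{1/(2s+1)}.$$
Given $\mu$, let $\theta=\theta_n\in(0,\theta^*]$ solve $\bar\mu(\theta)=\min(\mu,\mu^*)$. Write $\Omega=\Omega(\theta)$ and set
$$\rho_n=A^2\Omega^{-2m}+\delta\,\Omega^{2r+1}V(\theta)=\delta\,\Omega^{2r+1}\int_0^1x^{2r}(1-x^m)S(\theta x)\,dx.\tag{4}$$
Here $\Omega$ will be the frequency cutoff of the estimator and $\theta/\Omega$ the step of the design.

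Since $U(\theta)\asymp V(\theta)\asymp\theta^{-2d}$, we have $\rho_n\asymp\Omega^{-2m}$ and $\Omega^{2s+1}\theta^{-2d}\asymp n/T^2$. Substituting $\theta=\min(\mu,\mu^*)T\Omega/n$ shows that $\rho_n$ is of the order (3). For large $n$ it also gives
$$\Omega\to\infty,\qquad n\theta\ge T\Omega,\qquad \nu:=\frac Tn\theta^{-2d}\asymp\frac1{T\Omega^{2s+1}},\qquad \frac{T^2}n\le C\Omega^{-2s-1}.\tag{5}$$

To invert the convolution, let $D=d/dt$ and $g_1=(D+1)^rg\in L^1$. Then $(D+1)^rq=Bf+g_1*f$, and $B+\tilde g_1(z)=(z+1)^r\tilde g(z)\neq0$ for $\operatorname{Re}z\ge0$. By the Paley–Wiener theorem (Gripenberg et al. (1990), Theorem 2.4.1), some $\phi\in L^1$ satisfies $(1+\tilde\phi)(B+\tilde g_1)=B$. Hence $f=\mathcal Lq$, where
$$\mathcal Le=B^{-1}\big[(D+1)^re+\phi*(D+1)^re\big].$$
For $e\in C_c^\infty(0,\infty)$ we also have $g*\mathcal Le=e$ and $D\mathcal Le=\mathcal LDe$.

**Lemma 2.** *For every $\eta>0$ there is $C_\eta$ such that, for all $1\le T\le\infty$ and $e\in W^r[0,T]$,*
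$$\|\mathcal Le-B^{-1}e^{(r)}\|\le\eta\|e^{(r)}\|+C_\eta\|e\|.$$

## 3. Minimax lower bounds.

For a class $\mathcal D$ of designs, let
$$R_n(\mathcal D)=\inf_{\text{design}\in\mathcal D}\ \inf_{\hat f}\ \sup_{f\in W^m(A)}\mathbb E\|\hat f-f\|^2 .$$
Let $a_0=4.493\ldots$ be the first positive root of $\tan a=a$.

**Theorem 1.** *Let A.1–A.4 hold.*

*(a) There is $c>0$ such that $R_n(\mathcal D^+(\mu))\ge c\rho_n$ for large $n$.*

*(b) If $S_\varepsilon=S$ and $r\ge2$, then $R_n(\mathcal D(\mu))\ge(1-o(1))\rho_n$. The same holds for $r=1$ provided that $\mu\le\mu^*$ and $\theta\le a_0$.*

The proof of (b) bounds the information in an arbitrary design by a sum over its single steps. The next lemma shows that no admissible step contributes more than one of length $\theta/\Omega$.

**Lemma 3.** *The inequality*
$$\int_0^1p(x)S(\theta x)\frac{\sin^2(c\theta x/2)}{\sin^2(\theta x/2)}\,dx\le V(\theta)\tag{6}$$
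*holds in each of the following cases:*

*(i) $\theta\le\min(\theta^*,a_0)$ and $0\le c\le1$;*

*(ii) $r\ge2$, $\theta\le\theta^*$ and $0\le c\le1$;*

*(iii) $r\ge2$, $\theta=\theta^*$ and $c\ge0$.*

## 4. Estimation Algorithm.

**The design.** Let $N$ be the largest prime not exceeding $n$, so that $N\sim n$. Let $K$ be the largest positive odd integer not exceeding $\min(\mu,\mu^*)N/n$. If there is none, take $K=1$ and $N=n$. We use only $N$ observations, at
$$t_i=\operatorname{dist}\big((i-\tfrac12)v,\ 2T\mathbb Z\big),\qquad v=KT/N.\tag{7}$$
This design crosses $[0,T]$ back and forth $K$ times and belongs to $\mathcal D(\mu)$. Its step satisfies $v\le\theta/\Omega$ and $v\asymp\theta/\Omega$, with $v\sim\theta/\Omega$ if $\mu\to\infty$. For large $n$, $K$ is coprime to $2N$, so (7) is a permutation of the grid $(j-\frac12)T/N$, $1\le j\le N$.

**The coefficients.** Let $\omega_k=\pi k/T$, $e_0=T^{-1/2}$ and $e_k(t)=\sqrt{2/T}\cos\omega_kt$ for $k\ge1$. Put
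$$q_k=\int_0^Tq\,e_k,\qquad Y_k=\frac TN\sum_{i=1}^Ny_ie_k(t_i).$$
Along the design, $\cos\omega_kt_i=\cos((i-\frac12)v\omega_k)$. So the frequency $\omega_k$ of the signal meets the frequency $v\omega_k$ of the noise.

Call $k\ge1$ *resonant* if $\operatorname{dist}(v\omega_k,2\pi\mathbb Z)<v\omega_1/2$. Each multiple $2\pi l$, $l\ge1$, produces at most one resonant index. For large $n$ this index has $\omega_k>l\Omega$, since $v\Omega\le\theta^*<2\pi$.

**The boundary correction.** We combine cosines with polynomials, as in Eubank and Speckman (1990), and fit the polynomial part from high frequencies, as in Eckhoff (1995). Let $J$ be the set of even integers in $[2,s]$, and consider sequences
$$\beta_k=T^{-1/2}\sum_{j\in J}\big(\gamma_j+(-1)^k\gamma_j'\big)\omega_k^{-j}.\tag{8}$$
For $\Omega\le W\le\Omega^2$, fit (8) by least squares to the $Y_k$ with $k$ non-resonant and $W\le\omega_k\le2W$. Denote the fitted parameters by $\hat\gamma_j,\hat\gamma_j'$ and the fitted sequence by $\hat\beta_k(W)$, $k\ge1$. By (5), all indices used are $o(N)$.

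**The constant term.** If $T\ge\Omega^{2m}$, let $\hat q_0=Y_0$. Otherwise we exploit $q(0)=0$ and let $\hat q_0=-\sqrt2\sum_{k\ge1}\check q_k$. Here, with $W_1=\Omega\log\Omega$,
$$\check q_k=\begin{cases}Y_k,&\omega_k\le\Omega^2,\ k\text{ non-resonant},\\ \hat\beta_k(W_1),&\omega_k\le\Omega^2,\ k\text{ resonant},\\ \hat\beta_k(\Omega^2),&\omega_k>\Omega^2.\end{cases}$$

**The estimator.** Fix $\eta\in(0,1/4)$. For $\omega_k\le\eta\Omega$ let $h_k=1$. For the other $k$ use the weights of Pinsker (1980), $h_k=(1-(\omega_k/\Omega)^m)_+$. Define
$$\hat f=\mathcal L\hat q,\qquad \hat q=\hat q_0e_0+\sum_{k\ge1}\big[h_kY_k+(1-h_k)\hat\beta_k(W_1)\big]e_k.\tag{9}$$
A cosine series with coefficients (8) is a polynomial on $[0,T]$, so $\hat q$ is smooth there.

## 5. Convergence rates and optimality of the design.

The next two lemmas hold under A.1–A.4 for the design (7), uniformly over $f\in W^m(A)$.

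**Lemma 4.** *For $0\le k<N$ one has $|\mathbb EY_k-q_k|\le CT/n$. Moreover $\operatorname{Var}Y_0\le CTn^{-\alpha}$, and for all real $a_k$,*
$$\operatorname{Var}\Big(\sum_{k=1}^{N-1}a_kY_k\Big)\le c_2\frac{\sigma^2T}{N}\sum_{k=1}^{N-1}a_k^2S(v\omega_k).\tag{10}$$

**Lemma 5.** *There is a sequence of the form (8) such that $q_k=\beta_k+\omega_k^{-s}\zeta_k$ for $k\ge1$, where*
$$\sum_k\zeta_k^2\le C,\qquad \sum_{\omega_k>\eta\Omega}\zeta_k^2\le B^2A^2+o(1).$$
*For $\Omega\le W\le\Omega^2$, the fitted parameters satisfy*
$$\mathbb E(\hat\gamma_j-\gamma_j)^2+\mathbb E(\hat\gamma_j'-\gamma_j')^2\le CW^{2j-1}(W^{-2s}+\nu).\tag{11}$$

**Theorem 2.** *Let A.1–A.4 hold. The design (7) and the estimator (9) satisfy*
$$\sup_{f\in W^m(A)}\mathbb E\|\hat f-f\|^2=O(\rho_n).$$
*If $S_\varepsilon=S$ and $\mu\to\infty$, the left side is at most $(1+C\eta+o(1))\rho_n$, with $C$ independent of $\eta$.*

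*Consequently, $R_n(\mathcal D(\mu))$ and $R_n(\mathcal D^+(\mu))$ are both of the order (3). If $\mu\to\infty$ and the conditions of Theorem 1(b) hold, then*
$$R_n(\mathcal D(\mu))\sim\rho_n.$$

To interpret the constant, let
$$P_n(\kappa)=\frac{2s+1}{2r+1}A^2\left[\frac{\kappa\,m\,\delta}{A^2(m+2r+1)(2s+1)}\right]^{\frac{2m}{2s+1}}.$$
This is (4) with $S$ replaced by the constant $\kappa$. It is Pinsker's bound for independent errors of variance $\kappa\sigma^2$.

**Theorem 3.** *Let A.1–A.4 hold with $S_\varepsilon=S$, and let $r\ge1$.*

*(a) If $\mu\ge\mu^*$, then $\rho_n=P_n(\kappa^*)$, where*
$$\kappa^*=\frac{V(\theta^*)}{\int_0^1p}\le\Big(\frac{15}{7\pi}\Big)^{1-\alpha}<0.683^{\,1-\alpha}.$$

*(b) Suppose that the $t_i$ are independent and uniform on $[0,T]$, or a uniformly random permutation of an equispaced grid. Then every estimator has maximal risk at least $(1-o(1))P_n(\kappa)$, with $\kappa=(\pi/4)^{1-\alpha}>0.785^{\,1-\alpha}$.*

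*(c) Over all designs, $R_n(\mathcal D(n))\ge(1-o(1))P_n(2^{\alpha-1})$.*

**Remark 1.**

**(i)** Every ordered design lies in $\mathcal D^+(1)$. So no placement of ordered points, even a sequential one, improves on the rate of the equispaced grid. The exponent for $\mu=1$ is that of Wang (1997) and Wishart (2013).

**(ii)** The rate for independent errors is attainable if and only if $\mu/\mu^*$ is bounded away from zero. The term $n^{-\alpha}$ of Yang (2001) is absent from (3), because $q(0)=0$ identifies the level of $q$.

**(iii)** For $S_\varepsilon=S$ and $r\ge2$, the minimax risk over all designs is $(1+o(1))P_n(\kappa^*)$. Speeds above $\mu^*$, unequal spacing, replication and feedback bring no further gain. Randomization loses a constant factor because it spreads the signal over all noise frequencies, whereas (7) places it where the noise is weak.

**(iv)** Two questions remain open. For $r=1$ the rate is known at all speeds, but the constant is determined only in the range of Theorem 1(b); without a speed limit, Theorem 3(a) and (c) bracket it. Also, the procedure uses $m$, $A$, $\alpha$ and $\sigma$, and we do not address adaptation.

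## 6. Proofs.

**Proof of Lemma 1.** The function $S$ is strictly convex on $(0,2\pi)$, so $V$ is strictly convex. Also $V(0+)=\infty$, and
$$V'(\theta)=-d\int_0^1x\,p(x)\cot(\theta x/2)S(\theta x)\,dx.\tag{12}$$
At $\theta=2\pi$, the function $x^2(1-x)^2\cot(\pi x)S(2\pi x)$ is odd about $1/2$ and positive to the left of it. Since $xp(x)/[x^2(1-x)^2]$ increases strictly, $V'(2\pi)>0$.

Now let $r\ge2$ and $b=\sqrt6$. We show that $V'(2b)>0$. The ratio $xp(x)/[x^5(1-x)^2]$ is nondecreasing, and $\cot u$ changes sign once on $(0,b)$, from $+$ to $-$. With $F(u)=u^5(b-u)_+^2$, it therefore suffices to show that
$$I(d):=\int_0^bF(u)\frac{\cot u}{\sin^{2d}u}\,du=\int_0^{\pi/2}\big[F(\tfrac\pi2-y)-F(\tfrac\pi2+y)\big]\frac{\tan y}{\cos^{2d}y}\,dy<0.$$
For $y<b-\pi/2$,
$$\log\frac{F(\pi/2+y)}{F(\pi/2-y)}=10\operatorname{artanh}\frac{2y}\pi-4\operatorname{artanh}\frac y{b-\pi/2}.$$
In this odd power series the first coefficient is positive and all the others are negative. So the bracket in $I(d)$ changes sign once, from $-$ to $+$. Since $\cos^{1-2d}y$ decreases, it is enough to check $I(1/2)<0$.

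On $(0,\pi)$,
$$\frac{\cos u}{\sin^2u}\le\frac1{u^2}-\frac16-\frac{7u^2}{120}-\frac{31u^4}{3024}-\frac{127u^6}{86400},$$
because the remaining Laurent coefficients are negative. The Beta$(6,3)$ law has moments $\frac{14}5,\frac7{15},\frac{14}{55},\frac2{13}$ of orders $-2,2,4,6$. Hence
$$\frac{I(1/2)}{\int_0^bF}\le\frac7{15}-\frac16-\frac{49}{300}-\frac{31}{330}-\frac{127}{2600}<0.\qquad\Box$$

**Proof of Lemma 2.** Write $\phi=\phi_1+\phi_2$, with $\phi_1$ small in $L^1$ and $\phi_2\in C_c^\infty(0,\infty)$. Then $\|\phi_1*e^{(r)}\|\le\|\phi_1\|_{L^1}\|e^{(r)}\|$, and
$$\phi_2*e^{(r)}=\phi_2'*e^{(r-1)}-e^{(r-1)}(0)\phi_2 .$$
The remaining terms of $\mathcal Le-B^{-1}e^{(r)}$ involve only derivatives of order below $r$. By the interpolation inequality, $|e^{(r-1)}(0)|$ and the norms $\|e^{(j)}\|$, $j<r$, are at most $\eta'\|e^{(r)}\|+C_{\eta'}\|e\|$ for any $\eta'>0$, uniformly in $T\ge1$. $\Box$

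**Proof of Lemma 3.** Write $\operatorname{sinc}z=\sin z/z$ and $\beta=2+2d\in(2,3)$. Define
$$w(z)=\frac{z^{2r}(1-(z/\theta)^m)^2}{\sin^{\beta}(z/2)},\qquad M(a)=\sin a-a\cos a,\qquad H(a)=a(\operatorname{sinc}ca-\operatorname{sinc}a).$$
Then $M'(z)=z\sin z$ and $H'(z)=\cos cz-\cos z$. Inequality (6) says that $\int_0^\theta wH'\ge0$. By (12),
$$\int_0^\theta wM'\ge0\quad\text{for }\theta\le\theta^*,\quad\text{with equality at }\theta=\theta^*.\tag{13}$$

In case (i), $\operatorname{sinc}$ decreases on $[0,\theta]$. Therefore $H'(z)=\int_c^1z\sin(tz)\,dt\ge\frac12(1-c^2)M'(z)$, and (13) gives the claim. From now on $r\ge2$, so $\theta<2b<4.9$ with $b=\sqrt6$.

*Step 1: $w$ is unimodal.* With $u=z/2$ and $x=z/\theta$,
$$\frac{zw'(z)}{w(z)}=2r-\beta u\cot u-\frac{2m}{x^{-m}-1}.\tag{14}$$
We show that $(2r-\beta u\cot u)(x^{-m}-1)$, which goes from $\infty$ to $0$, decreases strictly. The ratio $(x^{-m}-1)/(b/u-1)$ is positive and decreasing. So it suffices to show that the positive function $\psi(u)=(2r-\beta u\cot u)(b/u-1)$ decreases on $(0,b)$.

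We have $1-u\cot u=u^2/3+u^4/45+\cdots$, where each coefficient is positive and at most $\pi^{-2}$ times the preceding one. Hence
$$\varphi(u)=3(1-u^2/6)(1-u\cot u)/u^2$$
is positive, decreasing and at most $1-u^2/10$. In particular $u\varphi(u)<1.3$. Since $\psi=(2r-\beta)(b/u-1)+2\beta u\varphi/(b+u)$, we obtain
$$\psi'\le-\frac b{u^2}+\frac{6b\varphi}{(b+u)^2}\le\frac{-b+\frac32u\varphi}{u^2}<0.$$

Let $z_0$ be the mode of $w$. Note that $M>0$ on $(0,a_0)$, $M(a_0)=0$, and $M'<0$ on $(\pi,2\pi)$. If $z_0\ge a_0$, then $\int_0^\theta wM'\le-\int_0^{a_0}w'M<0$, contrary to (13). Thus $z_0<a_0$.

*Step 2: $\Lambda=H/M$ is nondecreasing on $(0,a_0)$.* Consider the plane curve $z\mapsto(\cos z,\operatorname{sinc}z)$, $z\ge0$. Its slope is
$$\frac{M(z)}{z^2\sin z}=\sum_{k\ge1}\frac2{k^2\pi^2-z^2},$$
which increases in $z$ on $(0,\pi)$ and on $(\pi,2\pi)$. So the arc $0\le z\le\pi$ is the graph of a nonnegative concave function on $[-1,1]$, and the arc $\pi\le z\le2\pi$ is the graph of a nonpositive convex function.

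The rest of the curve lies between these two graphs, because $|\operatorname{sinc}z|=\sqrt{1-\cos^2z}/z$. The whole curve therefore lies on one side of its tangent at any $a\in(0,2\pi)$. For the point $z=ca$, this reads
$$M(a)(\cos ca-\cos a)-a^2\sin a\,(\operatorname{sinc}ca-\operatorname{sinc}a)\ge0.$$
The left side is $H'(a)M(a)-H(a)M'(a)$, which proves the claim. Put $\lambda=\Lambda(z_0)$. Then $\lambda\ge\Lambda(0+)=(1-c^2)/2$.

*Step 3: $H-\lambda M$ is nonpositive on $(0,z_0)$ and nonnegative on $(z_0,\theta)$.* Step 2 gives this at points $a<a_0$. Let $a_0\le a\le\theta$, so that $M(a)\le0$.

Suppose first that $ca\le5.7$. The second derivative of $\operatorname{sinc}\sqrt y$ at $y=z^2$ is $[(3-z^2)\sin z-3z\cos z]/(4z^5)$. The numerator vanishes at $0$, has derivative $zM(z)$, and is positive at $5.7$. Thus $\operatorname{sinc}\sqrt y$ is convex on $[0,5.7^2]$. Its tangent at $y=a^2$ gives
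$$H(a)\ge\tfrac12(1-c^2)M(a)\ge\lambda M(a).$$

Suppose next that $ca>5.7$. Then $\operatorname{sinc}ca\ge-0.1$, while $\operatorname{sinc}a\le-0.2$ on $[a_0,4.9]$. So $H(a)\ge0.1a$, and it remains to show that $\lambda M(a)\le0.1a$. We use the bound $\operatorname{sinc}\ge-0.22$ and the following consequence of (14):
$$\frac{zw'(z)}{w(z)}\ge4-\frac{3z}2\cot\frac z2-\frac{2z}{\theta-z},\qquad 0<z\le\pi.$$

- Let $a\le3\pi/2$. Then $|M(a)|\le0.22a$. Since $\theta\ge a_0$, the right side above is positive at $z=2.5$. Hence $z_0>2.5$ and $\lambda\ge\Lambda(2.5)\ge-(0.22+0.24)/1.04>-0.45$.
- Let $a>3\pi/2$. Then $|M(a)|\le0.41a$. Since $\theta>3\pi/2$, the right side is positive at $z=\pi$. Hence $z_0>\pi$ and $\lambda\ge\Lambda(\pi)=\operatorname{sinc}c\pi\ge-0.22$.

In both cases $\lambda M(a)\le0.1a$.

*Step 4.* By Steps 1 and 3, $(H-\lambda M)w'\le0$ on $(0,\theta)$. Integrating by parts,
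$$\int_0^\theta wH'=\lambda\int_0^\theta wM'-\int_0^\theta(H-\lambda M)w'\ge\lambda\int_0^\theta wM'.$$
By (13), the right side is zero in case (iii). It is nonnegative in case (ii), where $\lambda\ge0$. $\Box$

**Proof of Theorem 1.** Fix $\eta\in(0,1/4)$. All estimates below are uniform over designs. The symbols $O$, $o$ and $\asymp$ may depend on $\eta$, but the constant in $C\eta$ does not.

*Step 1: the prior.* Let $T'=(1-2\eta)T$, $\lambda_k=2\pi k/T'$ and $x_k=\lambda_k/\Omega$. Sums run over the $k$ with $\eta\le x_k\le1-\eta$, whose number is of order $T\Omega$. In this proof put
$$h_k=1-x_k^m,\qquad \nu_k=\frac{\sigma^2T}{nB^2}\lambda_k^{2r}S(\theta x_k),\qquad \tau_k^2=(1-\eta)\frac{\nu_kh_k}{1-h_k}.$$
By (5), $\tau_k^2\asymp\Omega^{-2m}/(T\Omega)$.

Let the variables $a_k/\tau_k$ and $b_k/\tau_k$ be independent, with a common smooth compactly supported density of mean $0$, variance $1$ and Fisher information at most $1+\eta$. Take $\chi_0\in C_c^\infty(0,1)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[\eta,1-\eta]$, and let $\chi(t)=\chi_0(t/T)$. Define
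$$Q(t)=\sqrt{2/T'}\sum_k\lambda_k^{-r}(a_k\cos\lambda_kt+b_k\sin\lambda_kt),\qquad q=B\chi Q,\qquad f=\mathcal Lq.$$
Every realization has $g*f=q$ and $\|Q^{(l)}\|=O(\Omega^{l-s})$ for $l\le s$. By Leibniz' rule and Lemma 2,
$$f=\chi Q^{(r)}+o(\Omega^{-m}),\qquad f^{(m)}=\chi Q^{(s)}+o(1)\qquad\text{in }L^2[0,\infty).$$
A Riemann sum gives
$$\mathbb E\|Q^{(s)}\|^2=\frac{2T}{T'}\sum_k\tau_k^2\lambda_k^{2m}\le(1-\eta+o(1))\,\delta\,\Omega^{2s+1}U(\theta)=(1-\eta+o(1))A^2.$$
In the standardized variables, $\|Q^{(s)}\|^2$ is a quadratic form of dimension $O(T\Omega)$ and operator norm $O(1/(T\Omega))$. Its variance therefore tends to zero, and $f\in W^m(A)$ with probability tending to one.

All realizations of $f$ lie in an $L^2$-ball of radius $O(\Omega^{-m})$, and we may project any estimator onto this ball. So the maximal risk is at least the Bayes risk minus $o(\Omega^{-2m})$. The interval $[\eta T,(1-\eta)T]$ is a full period of $Q$, and on it the $a_k,b_k$ are orthonormal coordinates of $\chi Q^{(r)}$. Up to $o(\Omega^{-2m})$, the Bayes risk is thus at least the sum of the Bayes risks of these coordinates.

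*Step 2: information in a sequential design.* Let $\Sigma=LL^{T}$ be the covariance matrix of the errors, with $L$ lower triangular. Given the randomization, $t_i$ depends only on $y_1,\dots,y_{i-1}$. The likelihood is therefore the $\mathcal N(0,\sigma^2\Sigma)$ density evaluated at $(y_i-q(t_i))_i$.

If a coordinate multiplies the function $\psi$ in $q$, its score is
$$\sigma^{-1}\sum_i(L^{-1}\psi)_i(L^{-1}\varepsilon)_i,$$
where $\psi$ also denotes the vector $(\psi(t_i))_i$. The first factors are predictable and the second are independent standard normal variables. So the Fisher information is $\sigma^{-2}\mathbb E[\psi^T\Sigma^{-1}\psi]$.

Let $u_k$ be the vector with entries $u_{k,i}=\chi(t_i)e^{\mathrm i\lambda_kt_i}$, and put
$$G_k=n^{-1}S(\theta x_k)\,\mathbb E[u_k^*\Sigma^{-1}u_k],$$
where the expectation includes the prior. The expected informations for $a_k$ and $b_k$ have average $G_k/((1-2\eta)\nu_k)$.

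The van Trees inequality (Gill and Levit (1995)) bounds the quadratic Bayes risk of a parameter below by $1/(\text{expected information}+\text{prior information})$. Apply it to each coordinate given the others, and use the convexity of $1/x$. The maximal risk is then at least
$$(1-2\eta)\sum_k\frac{2\nu_kh_k}{1+h_k(G_k-1)}-o(\rho_n).\tag{15}$$
By (4), $\sum_k2\nu_kh_k\ge(1-C\eta-o(1))\rho_n$.

Let $u$ be any finitely supported extension of $u_k$ to $\mathbb Z$, and let $\hat u(\xi)=\sum_ju_je^{\mathrm ij\xi}$. The Cauchy–Schwarz inequality gives
$$u_k^*\Sigma^{-1}u_k=\sup_{a\ne0}\frac{|a^*u_k|^2}{a^*\Sigma a}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u|^2}{S_\varepsilon}.\tag{16}$$

*Step 3: part (a).* Extend $u_k$ by zero. For $l\ge1$ we claim that
$$\sum_i|u_{i+l}-u_i|^2=O\big(n\min(1,l\theta)\big).$$
The sum is at most $4n$, which suffices when $\theta=\theta^*$. If $\mu\le\mu^*$, it is also at most $2l\sum_i|u_{i+1}-u_i|=O(l(1+\mu T\Omega))=O(ln\theta)$.

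For $|\xi|\le\pi$ we have $1/S(\xi)\le C\sum_{l\ge1}l^{-1-2d}|1-e^{\mathrm il\xi}|^2$, as the terms with $l\le\pi/|\xi|$ show. Since $2d<1$, the right side of (16) is $O(n\theta^{2d})$. Thus $G_k=O(1)$, and (15) with a small fixed $\eta$ proves (a).

*Step 4: part (b).* Let $\pi_k$ be probability weights proportional to $\nu_kh_k^2$, that is, to $p(x_k)S(\theta x_k)$. By (15) and the inequality $1/(1+x)\ge1-x$, it suffices to prove
$$\sum_k\pi_kG_k\le1+C\eta+o(1)\tag{17}$$
and then let $\eta\to0$.

Extend $u_k$ linearly to zero over $\lfloor\eta n\rfloor$ sites on each side. Then $\sum|u_i|^2\le(1+2\eta)n$, and the extension adds $O(1/n)$ to $\sum|u_i-u_{i-1}|^2$. As $1/S=|1-e^{\mathrm i\xi}|^{2d}$, Hölder's inequality bounds (16) by
$$\Big(\sum|u_i|^2\Big)^{1-d}\Big(\sum|u_i-u_{i-1}|^2\Big)^d.$$
Put $z_k=4\sin^2(\theta x_k/2)\asymp\theta^2$, so that $S(\theta x_k)=z_k^{-d}$. The weighted arithmetic–geometric mean inequality and $n\theta\to\infty$ give
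$$G_k\le(1-d)(1+2\eta)+\frac dn\sum_{i=2}^n\frac{\mathbb E|u_{k,i}-u_{k,i-1}|^2}{z_k}+o(1).$$
Hence (17) follows if every admissible step from $t'$ to $t$, of length $\Delta=|t-t'|$, satisfies
$$\chi(t)\chi(t')\sum_k\pi_k\frac{4\sin^2(\lambda_k\Delta/2)}{z_k}+\big(\chi(t)-\chi(t')\big)^2\sum_k\frac{\pi_k}{z_k}\le1+C\eta+o(1).\tag{18}$$

Suppose that $\mu\le\mu^*$. Then $\Omega\Delta=c\theta$ with $c\le1$. The ratio $\sin^2(c\theta x/2)/\sin^2(\theta x/2)$ is bounded and Lipschitz on $[\eta,1]$, uniformly in $c$ and $\theta$. By Riemann approximation and Lemma 3(i) or (ii), the first sum in (18) is at most $1+C\eta+o(1)$. The second term is $O(\Delta^2/(T\theta)^2)=O((T\Omega)^{-2})$.

Suppose that $\mu>\mu^*$, so that $\theta=\theta^*$ and $r\ge2$. The first sum is even and $T'$-periodic in $\Delta$, so to bound it we may take $0\le\Delta\le T'/2$. It differs from the corresponding integral by $O((1+\Omega\Delta)/(T\Omega))$. Also, the parts of the sum and of the integral that contain $\cos(\Omega\Delta x)$ are both $O(1/(\Omega\Delta))$, by summation and integration by parts. The difference is therefore $O((T\Omega)^{-1/2})$, uniformly in $\Delta$.

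By Lemma 3(iii), the first sum is again at most $1+C\eta+o(1)$. Letting $c\to\infty$ in (6) and using the Riemann–Lebesgue lemma, we also get $\sum\pi_k/z_k\le\frac12(1+C\eta)+o(1)$. Finally,
$$\chi(t)\chi(t')+\tfrac12\big(\chi(t)-\chi(t')\big)^2=\tfrac12\big(\chi(t)^2+\chi(t')^2\big)\le1,$$
so (18) holds. $\Box$

**Proof of Lemma 4.** We have $\sum\omega_l^2q_l^2=\|q'\|^2\le C$. On the midpoint grid, $\mathbb EY_k-q_k$ is a sum of the $q_l$ with $l>N$ and $l\equiv\pm k\pmod{2N}$, with coefficients bounded by $\sqrt2$. The Cauchy–Schwarz inequality bounds this sum by $CT/N$. The bound on $\operatorname{Var}Y_0$ follows from $\operatorname{Var}\sum_{i\le N}\varepsilon_i\le CN^{2-\alpha}$.

For (10) we use Neumann bracketing. Let $\Gamma$ be the $N\times N$ matrix of the form $\sum_{i=1}^{N-1}(w_{i+1}-w_i)^2$. For $x\in\mathbb R^N$ and $\tau>0$,
$$\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat x(\xi)|^2\,d\xi}{4\sin^2(\xi/2)+\tau}=\sup_{w\in\ell^2(\mathbb Z)}\Big\{2\sum_{i=1}^Nx_iw_i-\sum_{\mathbb Z}\big[(w_{i+1}-w_i)^2+\tau w_i^2\big]\Big\}\le x^T(\Gamma+\tau)^{-1}x.$$
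The inequality comes from dropping all terms that involve sites outside $\{1,\dots,N\}$.

The vectors with entries $\sqrt{T/N}\,e_k(t_i)=\sqrt{2/N}\cos((i-\frac12)v\omega_k)$, $1\le k<N$, are orthonormal. Since $Nv\omega_k\in\pi\mathbb Z$, they are eigenvectors of $\Gamma$, with eigenvalues $4\sin^2(v\omega_k/2)>0$. Take $x$ to be their combination with coefficients $a_k$, and integrate over $\tau$ using
$$z^{-d}=\frac{\sin\pi d}{\pi}\int_0^\infty\frac{\tau^{-d}}{z+\tau}\,d\tau.$$
Together with (2), this gives (10). $\Box$

**Proof of Lemma 5.** Integrating by parts $s$ times gives $q_k=\beta_k+\omega_k^{-s}\zeta_k$. Up to sign, $\gamma_j=\sqrt2q^{(j-1)}(0)$, $\gamma_j'=\sqrt2q^{(j-1)}(T)$, and the $\zeta_k$ are the cosine or sine coefficients of $q^{(s)}$. By A.2,
$$q^{(s)}=Bf^{(m)}+\psi,\qquad \psi=g^{(r)}*f^{(m)}+\sum_{j=0}^{m-1}f^{(m-1-j)}(0)\,g^{(r+j)}.$$
Hence $\sum\zeta_k^2\le C$.

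Approximate $g^{(r)}$ in the convolution in $L^1$, and the $g^{(r+j)}$ in the sum in $L^2$, by test functions. This splits $\psi$ into a part with arbitrarily small $L^2$-norm and a part bounded in $W^1$, uniformly in $f$. By one more integration by parts, the squared coefficients of the second part with $\omega_k>\eta\Omega$ sum to $O(1/\Omega)$. This proves the second bound on the $\zeta_k$.

For non-resonant $k$, the value $S(v\omega_k)$ is at most a constant times the mean of $S$ on $[v\omega_{k-1},v\omega_k]$. Using $v\asymp\theta/\Omega$ and (5), we get, for $\Omega\le W\le\Omega^2$,
$$\frac Tn\sum_{\substack{0<\omega_k\le2W\\ k\text{ non-resonant}}}S(v\omega_k)\le CTW\nu,\qquad \frac{T^3W}{n^2}\le C\nu.\tag{19}$$

The band $W\le\omega_k\le2W$ contains about $TW/\pi$ indices, of which $O(vW+1)=o(TW)$ are resonant. So the normalized Gram matrix of the regressors $(\pm1)^k(W/\omega_k)^j$, $j\in J$, converges. Its limit has two diagonal blocks $\big(\int_1^2x^{-j-j'}dx\big)_{j,j'}$ and is positive definite. It follows that
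$$T^{-1/2}W^{-j}(\hat\gamma_j-\gamma_j)=\sum_k\ell_k(Y_k-\beta_k),\qquad|\ell_k|\le\frac C{TW},$$
and likewise for $\hat\gamma_j'$. Write $Y_k-\beta_k=\omega_k^{-s}\zeta_k+(Y_k-\mathbb EY_k)+(\mathbb EY_k-q_k)$. By Lemma 4 and (19), the mean square of the sum is at most
$$C\Big[\frac{W^{-2s}}{TW}+\frac{\nu}{TW}+\frac{T^2}{n^2}\Big]\le C\,\frac{W^{-2s}+\nu}{TW}.$$
This is (11). $\Box$

**Proof of Theorem 2.** Write $\hat q-q=(\hat q_0-q_0)e_0+E_1+E_2+E_3+E_4$, where
$$E_1=\sum h_k(Y_k-\mathbb EY_k)e_k,\qquad E_2=-\sum(1-h_k)\omega_k^{-s}\zeta_ke_k,$$
$$E_3=\sum h_k(\mathbb EY_k-q_k)e_k,\qquad E_4=\sum(1-h_k)(\hat\beta_k(W_1)-\beta_k)e_k.$$

*The main terms.* The term $E_1$ is centered, $E_2$ is deterministic, and $1-h_k\le(\omega_k/\Omega)^m$. Lemmas 4 and 5 give
$$B^{-2}\,\mathbb E\|(E_1+E_2)^{(r)}\|^2\le\frac{c_2\sigma^2T}{NB^2}\sum_kh_k^2\omega_k^{2r}S(v\omega_k)+(A^2+o(1))\Omega^{-2m}.\tag{20}$$
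Since $v\Omega\asymp\theta$, this is $O(\rho_n)$. If $c_2=1$ and $v\Omega\sim\theta$, the first term is a Riemann sum bounded by $(1+C\eta+o(1))\delta\Omega^{2r+1}V(\theta)$. Then (20) is at most $(1+C\eta+o(1))\rho_n$. In addition, $\mathbb E\|E_1+E_2\|^2=O(\Omega^{-2s})$ by (19).

*Discretization and boundary.* Let $l\in\{0,r\}$. By Lemma 4 and (5),
$$\|E_3^{(l)}\|^2=O(\Omega^{2l+1}T^3/n^2)=o(\Omega^{2l-2s}).$$
For $j\in J$ we have
$$\Big\|D^l\sum_k(1-h_k)(\pm1)^kT^{-1/2}\omega_k^{-j}e_k\Big\|^2=O(\Omega^{2l-2j+1}).$$
If $l<j$, this follows by termwise differentiation, since only $\omega_k>\eta\Omega$ contribute. If $l\ge j$, split the factor $1-h_k$. The full series is a polynomial of degree $j$ whose $j$-th derivative is $\pm1/(\sqrt2T)$, and the finite sum with weights $h_k$ is differentiated termwise. Now (11) yields
$$\mathbb E\|E_4^{(l)}\|^2=O\Big(\Omega^{2l-2s}\Big[\frac1{\log\Omega}+\frac{(\log\Omega)^{2s-1}}{T\Omega}\Big]\Big)=o(\Omega^{2l-2s}).$$

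*The constant term.* If $T\ge\Omega^{2m}$, then Lemma 4 and A.4 give
$$\mathbb E(\hat q_0-q_0)^2=O(Tn^{-\alpha})=o(1/T)=o(\Omega^{-2m}).$$
Otherwise, $q(0)=0$ gives $\hat q_0-q_0=-\sqrt2\sum_{k\ge1}(\check q_k-q_k)$. Put $W=\Omega^2$ and bound the mean square of each part of this sum.

- The non-resonant indices with $\omega_k\le W$ contribute $O(TW\nu)$, by Lemma 4 and (19).
- The indices with $\omega_k>W$ contribute $O(TW(W^{-2s}+\nu))$. This follows from Lemma 5 and $\sum_{\omega_k>W}\omega_k^{-j}=O(TW^{1-j})$ for $j\ge2$.
- The resonant indices with $\omega_k\le W$ contribute $O(\Omega^{-2s})$. This follows from Lemma 5, since $\sum\omega_k^{-j}=O(\Omega^{-j})$ over resonant $k$ for $j\ge2$.

As $T<\Omega^{2m}$, the total is $O(\Omega^{2m+2-4s}+\Omega^{1-2s})=o(\Omega^{-2m})$.

We have shown that $\mathbb E\|\hat q-q\|^2=o(\rho_n)$, and that $B^{-2}\mathbb E\|(\hat q-q)^{(r)}\|^2$ is at most the right side of (20) plus $o(\rho_n)$. Since $\hat f-f=\mathcal L(\hat q-q)$, Lemma 2 gives both upper bounds. The statements on $R_n$ follow from Theorem 1, the last one on letting $\eta\to0$. $\Box$

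**Proof of Theorem 3.** (a) Integration by parts gives $\theta V'(\theta)=2mU(\theta)-(2r+1)V(\theta)$. So $U/V=(2r+1)/(2m)$ at $\theta^*$, which is also the value of this ratio when $S$ is constant. Hence $\rho_n=P_n(\kappa^*)$.

Let $X$ have density proportional to $p$. Its moments are $\mathbb EX^t=\prod_{j=1}^3k_j/(k_j+t)$, with $k_j=2r+1+(j-1)m\ge j+2$. Thus $X/\mathbb EX$ is a product of three independent variables with quantile functions $(1+1/k_j)u^{1/k_j}$.

Any two such quantile functions cross once and have the same integral. Lowering $k_j$ to $j+2$ therefore increases the $j$-th factor in the convex order. Doing this one factor at a time, we find that $X/\mathbb EX$ is dominated in the convex order by $2X_0$, where $X_0$ has the Beta$(3,3)$ law.

Take $\theta_1=\pi/\mathbb EX\le2\pi$. With $y=x(1-x)$, Euler's product gives
$$\sin\pi x=\pi y\prod_{k\ge1}\Big(1+\frac y{k(k+1)}\Big)\ge\pi y(1+y).$$
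Since $1/\sin$ is convex on $(0,\pi)$, $y/(1+y)$ is concave, and $\int_0^1y\,dx=1/6$,
$$\mathbb E\frac1{\sin(\theta_1X/2)}\le\int_0^1\frac{30y^2}{\sin\pi x}\,dx\le\frac{30}\pi\int_0^1\frac y{1+y}\,dx\le\frac{30}{7\pi}.$$
As $2d<1$, Jensen's inequality gives $\kappa^*\le\mathbb ES(\theta_1X)\le(15/(7\pi))^{2d}$.

(b), (c) Steps 1 and 2 of the proof of Theorem 1 remain valid when $S(\theta x)$ is replaced by a constant $\kappa$ in $U$, $\Omega$, $\rho_n$, $\nu_k$ and $G_k$. By (15), the maximal risk is at least $(1-o(1))P_n(\kappa)$ whenever, for each $\eta$ and uniformly in $k$,
$$n^{-1}\mathbb E[u_k^*\Sigma^{-1}u_k]\le1/\kappa+o(1).$$
Extend $u_k$ by zero in (16). The bound $1/S\le2^{2d}$ gives (c).

In (b), the mean of $\chi(t)e^{\mathrm i\lambda_kt}$ over the interval or over the grid is $O(1/(T\Omega)+T\Omega/n)=o(1)$. So the common value of $\mathbb E\,u_{k,i}\bar u_{k,j}$ for $i\ne j$ is $o(1)$. Since $1/S$ is bounded, (16) and Jensen's inequality give
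$$n^{-1}\mathbb E[u_k^*\Sigma^{-1}u_k]\le\frac1{2\pi}\int_{-\pi}^\pi|2\sin(\xi/2)|^{2d}d\xi+o(1)\le(4/\pi)^{2d}+o(1).\qquad\Box$$
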